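# Persistent excitation in conductance-based circuits under constant or multisine currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive observers of Burghi and Sepulchre estimate the states and parameters of a conductance-based circuit from its voltages. Their convergence rests on a persistent excitation hypothesis, and it is only local when channel kinetics are estimated. We prove the required excitation for synaptic networks of any size and topology driven by constant or multisine currents. The gates must have sigmoidal activations and Gaussian time constants, and must meet explicit nondegeneracy conditions. Of the trajectory we ask only that no neuron with constant input comes to rest, and that no two neurons with similar gates synchronize. All maximal conductances and kinetic constants may be unknown. So may capacitances and reversal potentials, under simple conditions on the input. For noise-free data and a known compact parameter set, finitely many restarts of the observer then give global exponential convergence, up to relabelling.

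## I. Introduction

Closed-loop experiments on living neurons need models that are updated during the recording. Burghi and Sepulchre [1] proposed two adaptive observers for this purpose. The first estimates the parameters of the voltage equation and converges globally [1, Theorem 1]. The second also estimates the channel kinetics. Their main result states that it converges locally [1, Theorem 2].

Both theorems assume that a regressor is persistently exciting along every trajectory of the observer. The regressor is generated by the hidden states of the circuit, so the hypothesis cannot be read from the input. It is argued informally in [1] that spiking should supply the excitation.

Excitation is also assumed in the distributed design [2] and in the global schemes [3], [4] for nonlinearly parameterized systems. Deducing it from properties of the input is described as open in [5]. The closest positive result known to us is [6], which verifies it for one FitzHugh–Nagumo neuron with asymptotically periodic voltage. For conductance-based neurons, [7] studies consistency under high-gain feedback with fixed kinetics, and [8] studies identifiability under voltage clamp.

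This paper improves [1, Theorem 2] in two ways, for the network models of [1] with nondegenerate gates and constant or multisine currents. First, we prove the excitation, provided that the neurons neither rest nor synchronize in the sense of Assumption 4. Recurrent circuits and identical neurons are allowed, and the parameters need no arithmetic independence. Second, we make the convergence global by restarting the observer. For the whole system class of [1], we also show that local convergence needs excitation along the true trajectory only.

The main step shows that algebraic relations along a recurrent trajectory remain valid under voltage clamp. Its proof uses Ax's theorem [9] and Kolchin's argument on dependent exponentials [10]. Reading rates from clamp responses is classical; see [8]. The error coordinates come from [11] and [1]. Restarting along a dense sequence goes back to [12], and related searches appear in [3], [4].

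Section II defines the model. Section III proves excitation and treats the case of known kinetics. Section IV treats uncertain kinetics, and Section V applies the results to the examples of [1]. The longer proofs are in the Appendix.

### A. Notation

We write $S(y)=1/(1+e^{-y})$. The algebraic closure of a field $k$ is $\bar k$. A *logarithmic derivative* for a derivation $\delta$ is an element $\delta c/c$ with $c\ne0$. The letter $C$ denotes constants that may change between occurrences.

## II. System class

### A. Problem statement

Consider
$$\dot v=F(v,w,u,\theta),\qquad \dot w=G(v,w,\eta),\tag{1}$$
where $v$ and $u$ are measured and $\vartheta=\mathrm{col}(\theta,\eta)$ is constant. The maps are $C^1$, $F$ is affine in $\theta$, and $G$ is affine in $w$.

**Assumption 1.** The signals $u,v,w$ are bounded. There are $M\succ0$ and $\lambda_w>0$ such that $A=\partial_wG$ satisfies $A^{\mathsf T}M+MA\preceq-\lambda_wM$ for all $v$.

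The observer of [1] is
$$\begin{aligned}
\dot{\hat v}&=F(v,\hat w,u,\hat\theta)+(\gamma I+\Psi_vP\Psi_v^{\mathsf T})(v-\hat v),\\
\dot{\hat w}&=G(v,\hat w,\hat\eta)+\Psi_wP\Psi_v^{\mathsf T}(v-\hat v),\\
\dot{\hat\vartheta}&=\gamma P\Psi_v^{\mathsf T}(v-\hat v),\\
\dot\Psi&=A_\Psi\Psi+\gamma B_\Psi,\qquad \dot P=\alpha P+\beta I-P\Psi_v^{\mathsf T}\Psi_vP .
\end{aligned}\tag{2}$$
Here $\alpha,\gamma>0$, $\beta\ge0$, $\Psi=\mathrm{col}(\Psi_v,\Psi_w)$, and
$$A_\Psi=\begin{bmatrix}-\gamma I&\partial_wF\\0&\partial_wG\end{bmatrix},\qquad B_\Psi=\begin{bmatrix}\partial_\theta F&0\\0&\partial_\eta G\end{bmatrix}$$
are evaluated at $(v,\hat w,u,\hat\vartheta)$. The observer starts with $\Psi=0$ and a fixed $P=P_0\succ0$. We omit the saturations of [1], which are inactive near the true values. The error is $e=\mathrm{col}(v-\hat v,w-\hat w,\vartheta-\hat\vartheta)$.

Let $\Psi^\circ$ be the solution of the $\Psi$-equation, started at time $0$, with the true $w,\vartheta$ in place of the estimates.

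**Definition 1.** A trajectory of (1) is *exciting* if, for some $T,\delta_0>0$ and all $t\ge0$,
$$\int_t^{t+T}(\Psi_v^\circ)^{\mathsf T}\Psi_v^\circ\,ds\succeq\delta_0I.$$

### B. Conductance-based network model

The voltage of neuron $l$ obeys
$$c_l\dot v_l=u_l-\mu_{l0}(v_l-\nu_{l0})-\sum_{j\ge1}\mu_{lj}\,g_{lj}(w)\,(v_l-\nu_{lj}),\tag{3}$$
with all $c_l,\mu_{lj}>0$. Each gate $w_i$ belongs to exactly one current. For an intrinsic current, $g_{lj}=\prod w_i^{p_i}$ with integers $p_i\ge1$, and
$$\tau_i(v_l)\dot w_i=\sigma_i(v_l)-w_i .$$
For a synaptic current, $g_{lj}$ is a single gate driven by a presynaptic voltage $v_m$:
$$\dot w_i=a_i\sigma_i(v_m)(1-w_i)-b_iw_i,\qquad a_i,b_i,\kappa_i>0.$$
The kinetic functions are
$$\sigma_i(v)=S\Big(\frac{v-\rho_i}{\kappa_i}\Big),\qquad \tau_i(v)=\underline\tau_i+(\overline\tau_i-\underline\tau_i)e^{-(v-\zeta_i)^2/\chi_i^2},\tag{4}$$
with $\kappa_i,\chi_i\neq0$ and $\overline\tau_i>\underline\tau_i>0$. Equivalently, $\sigma_i=S(f_i)$ and $\tau_i=\underline\tau_i(1+e^{-q_i})$, where $f_i$ is affine and $q_i$ is quadratic with vertex $\zeta_i$. We call $f_i,q_i$ the *exponents*.

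Every gate can be written as $\dot w_i=r_i(w_i^\infty-w_i)$, with rate $r_i=1/\tau_i$ or $r_i=a_i\sigma_i+b_i$. Gates start in $[0,1]$. For bounded inputs, Assumption 1 holds with $\lambda_w=2\min_i\inf r_i$; see [1, Section II].

The vector $\eta$ contains any of the constants $\rho_i,\kappa_i,\underline\tau_i,\overline\tau_i,\zeta_i,\chi_i,a_i,b_i$. For each neuron, $\theta$ contains one of the three lists
$$(\mu_{lj})_j,\qquad c_l^{-1}(1,\mu_{lj})_j,\qquad c_l^{-1}(1,\mu_{lj},\mu_{lj}\nu_{lj})_j .$$

**Assumption 2.**

- (a) Each neuron has at least two intrinsic gates, and one of them has $p_i\ge2$.
- (b) The intrinsic gates of a neuron have distinct $\zeta_i$.
- (c) Gates driven by the same voltage have distinct $\rho_i$, except that synaptic gates with identical kinetics may act on different neurons.

**Assumption 3.** Each $u_l$ is a constant plus a finite, possibly empty, sum of sinusoids. It is nonzero if the second list is used for neuron $l$, and nonconstant if the third is used.

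**Definition 2.** Intrinsic gates $i,j$ of different neurons $l,m$ are *similar* if $p_i=p_j$ and $\tau_i(\rho_i+\kappa_iy)=\tau_j(\rho_j+\kappa_jy)$ for all $y$. They are *synchronous* if, in addition, $f_i(v_l(t))\equiv f_j(v_m(t))$.

**Assumption 4.** There are $T,\epsilon>0$ such that, on every interval of length $T$:

- (a) the voltage of each neuron with constant input varies by at least $\epsilon$;
- (b) for each similar pair, $|f_i(v_l)-f_j(v_m)|\ge\epsilon$ at some time.

For corresponding gates of identical neurons, (b) says that $v_l-v_m$ does not die out. Assumption 4 is empty when all inputs are nonconstant and no gates are similar.

## III. Estimation of the output dynamics

### A. From recurrent activity to voltage clamp

Let $\xi$ list the signals $e^{\pm\mathrm i\omega t}$, for the input frequencies $\omega$. With $\xi$ appended, the network is an autonomous analytic system. The gates and the entries of $\xi$ are the *network variables*.

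A trajectory is *admissible* if it is bounded on $\mathbb R$, has no synchronous gates, and is recurrent. Here recurrent means that, for each $t_0$, $v(t_n)\to v(t_0)$ along some $t_n\to\infty$. On such a trajectory all gates lie in $(0,1)$.

A *passive variable* is a bounded solution of
$$\dot z=(g_1-z)/\tau\qquad\text{or}\qquad \dot z=g_1z+g_2w_j+g_3 .\tag{5}$$
Here $w_j$ is a synaptic gate, and all coefficients depend on one voltage. The function $\tau$ is any time constant of the form (4), and the $g$'s are polynomials in that voltage and in arbitrary sigmoids of it. Passive variables do not act on the network.

Let $x$ list the network variables and finitely many passive variables. A *relation* is a function $Q(V,x)$ that vanishes along the trajectory and is a polynomial in $V$, $x$, and the functions $e^{\pm\phi(V_m)}$ and $S(\phi(V_m))$. Here $\phi$ ranges over the exponents of the gates and passive variables.

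**Proposition 1.** Under Assumptions 2 and 3, every relation along an admissible trajectory remains a relation when its nonconstant voltages are replaced by arbitrary real constants.

*Proof.* See Appendix B.1. ∎

**Lemma 1.** Under Assumptions 2–4, consider a trajectory in a minimal subset of the $\omega$-limit set of the network.

- (a) It is admissible, and none of its voltages is constant.
- (b) Represent identical synaptic gates with the same driving voltage by one variable. Then every relation $Q(V,W,\xi)$ without passive variables satisfies $Q(V,W,\xi(t))=0$ for all $V,W,t$.
- (c) Every relation that is a polynomial in $x$ alone keeps holding if, from some time on, the voltages are clamped to arbitrary piecewise constant values.

*Proof.* See Appendix B.2. ∎

### B. Persistent excitation

**Theorem 1.** Under Assumptions 2–4, the trajectory of the network is exciting for the full parameter vector $\vartheta$.

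*Proof.* See Appendix B.3. ∎

**Corollary 1.** Let Assumptions 2–4 hold with known kinetics, and let $\lambda<\min\{\alpha,2\gamma,\lambda_w\}$. Then (2) satisfies $\|e(t)\|=O(e^{-\lambda t/2})$ from every initial estimate.

*Proof.* See Appendix B.4. ∎

**Remark 1.** Assumption 4(a) is necessary for excitation. If it fails, some limit trajectory has a constant voltage $v_l$. The columns of $\partial_\theta F$ for the leak and for an intrinsic current of neuron $l$ are then linearly dependent. Assumption 4(b) cannot be dropped either. Two synchronized copies of a neuron that act on a third through identical synapses produce equal columns.

## IV. Estimation under uncertainty

### A. Local convergence

The next result holds for the general system (1). The hypothesis of [1, Theorem 2] concerns every observer trajectory, including the exact one, so it implies the excitation assumed here.

**Proposition 2.** Let Assumption 1 hold, let the trajectory be exciting, and let $0<\lambda<\min\{\alpha,2\gamma,\lambda_w\}$. There are $\epsilon_0,C>0$ such that, if (2) starts at any $t_0\ge0$ with $\|e(t_0)\|\le\epsilon_0$, then
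$$\|e(t)\|\le Ce^{-\lambda(t-t_0)/2}\|e(t_0)\|,\qquad \|P(t)\|\le C\qquad(t\ge t_0).\tag{6}$$

*Proof.* See Appendix B.4. ∎

### B. Global convergence

An *alternative model* has the structure of the true network and obeys the sign conditions of Section II-B. It need not satisfy Assumption 2.

**Proposition 3.** Let Assumptions 2–4 hold, and take a trajectory as in Lemma 1. Suppose that an alternative model, with bounded gates and the same input, has the same voltages on $\mathbb R$. Then it equals the true model after a relabelling of gates and currents.

*Proof.* See Appendix B.5. ∎

Let $\mathcal P$ be a known compact set of parameters obeying the sign conditions, with $\vartheta$ in its interior. Let $(\vartheta^k)$ be dense in that interior. Fix $0<\lambda<\min\{\alpha,2\gamma,\lambda_w\}$; a lower bound on $\lambda_w$ can be read from $\mathcal P$. The *restarted observer* runs trials $k=1,2,\dots$, each in two phases.

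1. For $k$ time units, set $\hat\vartheta=\vartheta^k$ and $\hat v=v$, and integrate $\dot{\hat w}=G(v,\hat w,\hat\eta)$ from $\hat w=0$.
2. At the end $t_k$ of this phase, start (2) from the current estimate. Move to the next trial as soon as one of the following conditions fails:
$$\|v-\hat v\|<e^{-\lambda(t-t_k)/2},\quad \|P\|<\|P_0\|+k,\quad \hat\vartheta\in\operatorname{int}\mathcal P,\quad \hat w\in(-1,2)^{n_w}.\tag{7}$$

**Theorem 2.** Let the network (3)–(4) satisfy Assumptions 2–4.

- (a) The observer (2) converges locally, with the bound (6).
- (b) Wherever $\vartheta$ lies in the interior of $\mathcal P$, the restarted observer makes finitely many trials. After a relabelling of gates and currents, $\|e(t)\|=O(e^{-\lambda t/2})$.

*Proof.* Part (a) follows from Theorem 1 and Proposition 2.

For (b), note that (7) keeps all observer states bounded during a trial. Contraction of the gates gives
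$$\|e(t_k)\|\le C\big(e^{-\lambda k/2}+\|\vartheta^k-\vartheta\|\big).$$
The right side tends to zero along a subsequence. By (6), a sufficiently late trial of that subsequence would never violate (7). Hence there is a last trial.

In that trial $\dot{\hat\vartheta}=O(e^{-\lambda t/2})$, so $\hat\vartheta$ converges at this rate to some $\check\vartheta\in\mathcal P$. The correction terms in (2) tend to zero. Along every limit trajectory of $(v,w,\xi,\hat w)$, the pair $(v,\hat w)$ therefore solves the model with parameter $\check\vartheta$. Passing to a minimal set, Proposition 3 shows that this model is a relabelling of the true one. After relabelling, $w-\hat w$ solves a contracting linear equation with forcing $O(e^{-\lambda t/2})$. This proves (b). ∎

## V. Application to conductance-based models

### A. Hodgkin–Huxley neuron

The model in [1] has currents $m^3h$ and $n^4$, with $\rho=(-40,-62,-53)$ and $\zeta=(-38,-67,-79)$. Assumption 2 holds. For the input $\sin(2\pi t/10)$ used there, Assumption 4 is empty. Theorem 2 therefore applies to every trajectory, even with all 25 constants unknown.

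### B. Half-center oscillator

The nominal circuit in [1] consists of two identical neurons with mutual inhibition and constant input. Its tabulated kinetics satisfy Assumption 2, and only corresponding gates of the two neurons are similar. With constant parameters and either of the first two lists, Theorem 2 applies to every trajectory that approaches a periodic orbit on which $v_1,v_2$ are nonconstant and $v_1\not\equiv v_2$.

## VI. Concluding remarks

For these models and inputs, persistent excitation follows from conditions on the gates and on the measured voltages. The argument is qualitative. It gives no lower bound on $\delta_0$ and no bound on the number of restarts, and the test (7) is designed for noise-free data. Quantitative bounds and other families of kinetics remain open.

## Appendix

### A. Algebraic tools

*Ax's theorem* [9, Theorem 3]. Let $\delta$ be a derivation of a field of characteristic zero, with constants $\mathcal C$. Suppose that $\delta e_j=e_j\delta\phi_j$ and $e_j\ne0$ for $j=1,\dots,n$, where $n\geq1$. If the $\phi_j$ are $\mathbb Q$-linearly independent modulo $\mathcal C$, then $\operatorname{trdeg}_{\mathcal C}\mathcal C(\phi,e)\ge n+1$.

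*Algebraic extensions.* Derivations extend uniquely to algebraic extensions and commute with traces. If $\delta c=hc$ with $h$ in the ground field, the norm of $c$ has logarithmic derivative $Nh$ for some integer $N\ge1$.

*Expansions.* Let $Y=(y_1,\dots,y_n)$ be algebraically independent over $k$. By the Newton–Puiseux theorem, $\overline{k(Y)}$ embeds over $\bar k(Y)$ in the iterated Puiseux series in $1/y_1$, then $1/y_2$, and so on. We call such an embedding an *expansion*. A nonzero element has a leading term $cy^s$, with $c\in\bar k$ and degree $s\in\mathbb Q^n$. Degrees are ordered lexicographically, with later variables dominant. Derivations of $\bar k$ and the operators $y_j\partial_{y_j}$ act termwise and do not raise degrees.

### B. Proofs

#### 1) Proof of Proposition 1

The vector field $\mathcal D$ of $(v,x)$ maps relations to relations. Call neuron $m$ *free* if $\partial_{V_m}$ does so too. By analyticity, free voltages can be replaced by arbitrary constants in a relation. Suppose that the set $\mathcal N$ of neurons that are neither free nor constant is nonempty.

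Freeze the constant voltages at their values and the other voltages outside $\mathcal N$ at $0$. The resulting field $\mathcal D'$ preserves the relations that contain no frozen voltage. For a contradiction, it suffices to find $l\in\mathcal N$ such that $\partial_{V_l}$ preserves these relations. Indeed, freezing at arbitrary values reduces any relation to relations of this kind.

From now on, neurons and voltages are those of $\mathcal N$. Let $\Gamma$ be the additive group generated by their exponents, regarded as functions of time. Let $\Gamma_1$ be the subgroup generated by the affine exponents. Inside the field of meromorphic functions of time, put
$$K_1=\mathbb C(v,e^{\Gamma_1}),\qquad K=\mathbb C(v,e^{\Gamma}).$$
The field $\mathcal D'$ induces a derivation $D$ of $K(x)$, with $Dv_m=F_m$. It equals $d/dt$ on $K$ and on the intrinsic gates of $\mathcal N$. All coefficients in the equations for $x$ lie in $K_1$, except for rates $1/\tau$ driven by $\mathcal N$. In each neuron, *mark* one gate with $p_i\ge2$.

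Given a surjective homomorphism $\mathsf n:\Gamma\to\mathbb Z$, put $k=\mathbb C(v,e^{\ker\mathsf n})$ and $E=e^\phi$, where $\mathsf n(\phi)=1$. Then $K=k(E)$, and $e^{-q_j}\in kE^{n_j}$ with $n_j=-\mathsf n(q_j)$.

**Lemma 2.** Let $\delta$ be a derivation of $\bar K_1$ with $\delta e^\psi=e^\psi\delta\psi$ for $\psi\in\Gamma_1$, and suppose that $\delta v\ne0$. There are a neuron $l$ and a homomorphism $\mathsf n$ with the following properties.

- (a) The marked gate $i$ of $l$ has $n_i>0$. Moreover, $\mathsf n$ vanishes on $\Gamma_1$ and on the exponents of every neuron with $\delta v_m=0$.
- (b) Let $\psi_1,\dots,\psi_s\in\ker\mathsf n$ have exponentials algebraically independent over $K_1$. Extend $\delta$ by $\delta e^{\psi_j}=e^{\psi_j}\delta\psi_j$. Then no nonzero integer multiple of $\delta\phi$ is a logarithmic derivative in $\overline{K_1(e^\psi)}$.

*Proof.* Let $\Gamma_0$ consist of the $\psi\in\Gamma$ for which $\delta\psi$ is a logarithmic derivative in $\bar K_1$. It contains the exponents listed in (a), and $\Gamma/\Gamma_0$ is torsion-free.

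Let $\mathcal C$ be the constants of $\delta$ and $\varrho=\operatorname{trdeg}_{\mathcal C}\mathcal C(v)$. Let $N_0\ge N_1\ge1$ be the ranks of $\Gamma_0,\Gamma_1$ modulo $\mathcal C$. Ax's theorem gives
$$N_0+1\le\operatorname{trdeg}_{\mathcal C}\bar K_1\le \varrho+N_1 .$$
Suppose that $\Gamma_0$ contains $q_i$ for every marked gate. Then each $v_m^2$ is a $\mathcal C$-linear combination of $1$, the voltages, and $N_0-N_1$ fixed elements of $\Gamma_0$. The ring $\mathcal C[v]$ is spanned by squarefree monomials over the ring generated by these elements. Hence $\varrho\le N_0-N_1$, a contradiction. So some marked $q_i$ lies outside $\Gamma_0$. Choose $\mathsf n$ vanishing on $\Gamma_0$ with $\mathsf n(q_i)<0$.

If (b) fails, take the norm down to $\bar K_1(e^\psi)$. Comparing leading monomials in the $e^{\psi_j}$ gives $N\phi-\sum s_j\psi_j\in\Gamma_0$, for integers $s_j$ and $N\neq0$. Applying $\mathsf n$ gives $N=0$, a contradiction. ∎

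Next let $k'=\mathbb C(v,e^{\Gamma'})$, where $\Gamma_1\subset\Gamma'\subset\Gamma$. Let $Y$ be an ordered list of variables from $x$, algebraically independent over $k'$, with every $F_m\in\overline{k'(Y)}$. Fix an expansion with $d=\max_m\deg F_m>0$. For $g\in\overline{k'}$, the element $Dg$ is a linear combination of the $F_m$ over $\overline{k'}$. Its coefficient at $y^d$ defines the *limit derivation* $\delta$ of $\overline{k'}$.

**Lemma 3.** In this setting, suppose that:

- (i) each $y\in Y$ whose rate is not in $k'$ is driven by a neuron with $\deg F_m>0$;
- (ii) a synaptic gate in the equation of a passive $y\in Y$ is algebraic over $k'$ and the variables preceding $y$;
- (iii) $K\subset\overline{k'(Y)}$.

Then $\delta\psi$ is a logarithmic derivative in $\overline{k'}$ for every $\psi\in\Gamma$.

*Proof.* Take a transcendence basis $(g_a)$ of $k'/\mathbb C$. On $\overline{k'(Y)}$,
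$$D=\sum_a(Dg_a)\,\partial_{g_a}+\sum_j\frac{Dy_j}{y_j}\,y_j\partial_{y_j}.\tag{8}$$
Hence $\deg(Dh/h)\le\Lambda:=\max\{d,\max_j\deg(Dy_j/y_j)\}$ for all $h\ne0$.

If the rate of $y_j$ lies in $k'$, then $\deg(Dy_j/y_j)\le0$, by (ii). Otherwise this degree equals $\deg r$, where $r=1/\tau$ satisfies $Dr/r=(1-\underline\tau r)\,q'(v_m)F_m$. If $\deg r>0$, then $\deg r\le\Lambda-\deg F_m<\Lambda$, by (i).

Thus $\deg(Dy_j/y_j)<\Lambda$ for every $j$, and so $\Lambda=d$. By (8), the leading coefficient $c$ of $e^\psi$ satisfies $\delta c=c\,\delta\psi$. ∎

We record a local computation. Given $l,i,\mathsf n$ as in Lemma 2, suppose that $E$ is transcendental over $k$. Fix a root $E_0\in\bar k$ of $\tau_i$, and put $\pi=E/E_0-1$. If $\tau_j$ also vanishes at $E_0$, then $e^{-q_j}=-(1+\pi)^{n_j}$. Since the exponents are real,
$$r_j=-\frac{\lambda_j}{\pi}+O(1),\quad \lambda_j=\frac1{n_j\underline\tau_j},\qquad n_iq_j=n_jq_i,\qquad D\pi=-(1+\pi)\frac{Dq_i}{n_i}.\tag{9}$$
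By Assumption 2(b), at most one gate of each neuron has a rate with a pole at $E_0$.

*Step 1: some $F_m$ is transcendental over $K_1$.* Suppose not, and apply Lemma 2 with $\delta=D$. By part (b):

- $E$ is transcendental over $k$;
- $D(cE^j)\neq0$ for $c\in\bar k\setminus\{0\}$ and $j\ne0$;
- $D(E/E_1)$ does not vanish at $E=E_1$, for any $E_1\in\bar k\setminus\{0\}$.

Let $Y$ be a transcendence basis over $K$ chosen among the variables of $F_l$ other than $w_i$. Since $F_l\in\bar K_1$, the gate $w_i$ is algebraic over $\bar k(E,Y)$. This field is closed under $D$. Taking a normalized trace gives $g\in\bar k(E,Y)$ with
$$\tau_iDg+g=\sigma_i.\tag{10}$$

No nonzero $c\in\bar k(E,Y)$ can have $Dc/c+r_i$ regular at $\pi=0$. Indeed, the equations for $Y$ are regular there. By (9), the residue would give $\operatorname{ord}_\pi(c)\,Dq_i/n_i=-\lambda_i$. Then $Dq_i$ would be a nonzero constant, although $q_i$ is bounded.

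Expand $g$ at $y=\infty$ for one $y\in Y$. If its degree were positive, its leading coefficient would be such a $c$. So $g$ has a finite value at $y=\infty$, and this value again solves (10). Repeating this, we may assume that $g\in\bar k(E)$.

At a nonzero pole of $g$, the derivative $Dg$ has a pole of higher order. So the pole is a root of $\tau_i$, and there $c=g$ contradicts the residue computation. Thus $g$ is a Laurent polynomial in $E$. Also $Dg\neq0$, because $\sigma_i$ is nonconstant.

If $g$ were a polynomial, the left side of (10) would have positive degree in $E$. Hence its lowest term $h$ has negative degree, and $\underline\tau_iDh+h=0$. The norm of $h$ is a nonzero element of $K$ that decays exponentially in $t$. Elements of $K$ are quotients of entire functions of $v$, so this contradicts recurrence.

*Step 2: a first transcendental exponential.* We build a list $Y$ of network variables, and an expansion over $K_1$, starting from the empty list.

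Suppose that some $F_m$ is transcendental over $K_1(Y)$. Append variables of $F_m$ to $Y$, one at a time, as long as $Y$ stays independent and $F_m$ stays transcendental. The remaining variables of $F_m$ then generate a function field of one variable over $\overline{K_1(Y)}$. At some place of this field $F_m$ has a pole, and so does one of its variables, say $y$. Append $y$ and expand at that place. Now $\deg F_m>0$.

Repeat until every $F_m$ is algebraic over $K_1(Y)$. Let $x'$ consist of all variables of those $F_m$ that have positive degree. Complete $Y$ to a transcendence basis of $K_1(x')$ taken from $x'$. By Step 1, $d>0$. Apply Lemma 2 to the limit derivation.

We claim that $E$ is transcendental over $k(x')$. Otherwise, choose $\psi_j\in\ker\mathsf n$ whose exponentials form a transcendence basis of $k(x')$ over $K_1(x')$. Extend the expansion by treating these exponentials as coefficients. Lemma 3 applies with $k'=K_1(e^\psi)$, and it contradicts Lemma 2(b).

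*Step 3: isolating one gate.* Network variables outside $x'$ have coefficients in $k$, by Lemma 2(a). Choose among them a transcendence basis $Y'$ over $K(x')$, and put $\Omega=\overline{k(x',Y')}$. Then $E$ is transcendental over $\Omega$, and every $F_m$ lies in $\Omega$.

For $g\in\Omega$, the element $Dg$ has at most a simple pole at $\pi=0$. Its residue defines a derivation $X$ of $\Omega$ over $k$. Put $z_j=w_j-\sigma_j$. By (9), $Xz_j=\lambda_jz_j$ if $\tau_j(E_0)=0$, and $X$ kills the other variables in $x'$ and $Y'$. Note that $z_j\ne0$, since the driving voltage is nonconstant.

Suppose that $\tau_j(E_0)=0$ for a gate $j$ of a neuron $m\ne l$. Then $\delta v_m\ne0$, so the variables of $F_m$ lie in $x'$. Differentiating $n_iq_j=n_jq_i$ gives
$$n_iq_j'F_m=n_jq_i'F_l .$$
Write $F_l=A_0+A_1(\sigma_i+z_i)^{p_i}$, where $XA_0=XA_1=0$ and $A_1\ne0$, and write $F_m$ similarly. Decompose both sides into eigenvectors of $X$. The nonzero eigenvalues are $\lambda_j,\dots,p_j\lambda_j$ on the left and $\lambda_i,\dots,p_i\lambda_i$ on the right. Hence $p_i=p_j$ and $\lambda_i=\lambda_j$.

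Since $p_i\geq2$, we can divide the component for $2\lambda_i$ by the component for $\lambda_i$. This gives $w_i/\sigma_i=w_j/\sigma_j$. Taking logarithmic derivatives,
$$(r_i-r_j)(\sigma_i/w_i-1)=D\log(\sigma_i/\sigma_j)\in\Omega .$$
Thus $r_i-r_j$ does not depend on $E$. It vanishes at $E=\infty$, because $n_i,n_j>0$. Therefore $r_i=r_j$ and $\sigma_i=C\sigma_j$, that is,
$$f_j=-\log(C-1+Ce^{-f_i}).$$
But $n_iq_j=n_jq_i$ makes $f_j$ an algebraic function of $f_i$, which forces $C=1$. The two gates are then synchronous, contrary to admissibility.

Put $x''=x'\setminus\{w_i\}$. We have shown that $X$ kills $k(x'',Y')$ and that $Xz_i=\lambda_iz_i$. In particular, $w_i$ is transcendental over $K(x'')$.

Now expand any network variable $h$ outside $x'$ as a Puiseux series in $\pi$ over $\Omega$. Suppose that its leading term is $c\pi^{-s}$ with $s>0$. Its equation has coefficients in $k$, so the coefficient of $\pi^{-s-1}$ in $Dh$ vanishes. By (9),
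$$Xc/c=-(s/n_i)\,q_i'F_l .$$
Expanded at $z_i=\infty$, the left side has degree at most $0$ and the right side has degree $p_i$. This is impossible, so $h$ has no pole.

The coefficient of $\pi^{-1}$ in $Dh$ now shows that $X$ kills the constant term of $h$. Taking constant terms in the polynomial formula for $F_m$ gives $XF_m=0$ for every $m\ne l$. Since $F_m$ is algebraic over $K_1(x')$, it is algebraic over $K_1(x'')$.

*Step 4: neuron $l$ is free.* The formula $\delta g=X(Dg)/XF_l$ defines a derivation of $K_1$ with $\delta v_l=1$ and $\delta v_m=0$ for $m\ne l$. Apply Lemma 2 to it. The selected neuron must be $l$, and we obtain new $\mathsf n,k,E$. All rates driven by other neurons lie in this new $k$.

Suppose that $E$ is algebraic over $k(x)$. Choose an ordered transcendence basis of $k(x)/k$, taking first variables from $x''$, then $w_i$, then other network variables, and finally passive variables. In any expansion,
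$$\deg F_l>\max\{0,\deg F_m\}\qquad(m\ne l).$$
Lemma 3 applies with $k'=k$. The limit derivation is a nonzero multiple of the extension of $\delta$ in Lemma 2(b), which gives a contradiction. So $E$ is transcendental over $k(x)$.

Take the residue at a root of $\tau_i$ as in Step 3, and extend it by $XE=0$. We obtain a derivation of $K(x)$ over $K$. Consequently the vector field
$$\mathcal X=\sum_{j\in J}\lambda_j\big(x_j-g_j(V_l)\big)\partial_{x_j}$$
preserves relations. Here $J$ consists of the gate $i$, with $g_i=\sigma_i$, and possibly some passive variables of the first type in (5), driven by $v_l$.

The field $\mathcal X$ commutes with $\mathcal D'-F_l\partial_{V_l}$ and with $\partial^*=\partial_{V_l}+\sum_Jg_j'\partial_{x_j}$. Also $[\mathcal X,\partial_{x_j}]=-\lambda_j\partial_{x_j}$. For a relation $Q$, every $(\operatorname{ad}_{\mathcal X}^n\mathcal D')Q$ is a relation. Multiply by $s^n/n!$ and sum over $n\ge1$. At each fixed time, the entire function
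$$s\mapsto\Big(A_0+A_1\big(\sigma_i+z_ie^{\lambda_is}\big)^{p_i}\Big)\Big(\partial^*Q-\sum_{j\in J}e^{-\lambda_js}g_j'\,\partial_{x_j}Q\Big)$$
is therefore constant.

Outside a discrete set of times, the first factor is a polynomial in $e^{\lambda_is}$ with at least two nonzero terms. It thus has a complex zero, so the constant is zero and the second factor vanishes identically. At $s=0$ this says that $\partial_{V_l}Q$ is a relation. Neuron $l$ is free, a contradiction. ∎

#### 2) Proof of Lemma 1

Trajectories in a minimal set are recurrent, and the inequalities of Assumption 4 pass to limits. So the trajectory is admissible. By contraction, identical synaptic gates with the same driving voltage coincide, and gates driven by a constant voltage are constant.

The poles of $\sigma_j$ lie on the line $\operatorname{Re}V=\rho_j$. The zeros of $\tau_j$ are simple and nonreal, and they lie on the hyperbola $\operatorname{Re}q_j=0$. By Assumption 2, these curves meet in finitely many points for a given driving voltage. So each of these functions has infinitely many *private* poles or zeros, shared with none of the others.

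Let $Q$ be a relation that is polynomial in $\xi$ and in the distinct nonconstant gates. By Proposition 1,
$$\sum_jr_j(V)\big(w_j^\infty(V)-w_j\big)\partial_{w_j}Q$$
is independent of $V$ at each time. Its residue at a private pole of $\sigma_j$ shows that $\partial_{w_j}Q$ is a relation. Iterating, $Q(W,\xi(t))=0$ for all $W$.

If $v_l$ were constant, this would apply to the relation $F_l=0$ and make $u_l$ constant. Assumption 4(a) excludes that. This proves (a), and (b) follows with Proposition 1.

For (c), Proposition 1 shows that the vector field clamped at any $V$ preserves the ideal of polynomial relations in $x$. Its analytic flow therefore preserves their common zero set. ∎

*Step responses.* We record a consequence for later use. Put $\Sigma_l=-\partial_{v_l}F_l$, the total conductance of neuron $l$ divided by $c_l$. Hold the voltages at $V^0$ until the gates reach steady state, and then step to $V$. With $\Delta_j=w_j^\infty(V^0)-w_j^\infty(V)$, the response is
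$$\Sigma_l(t)=\sum_nR_n\,e^{-t\,n\cdot r(V)}.\tag{11}$$
Here $n$ ranges over the exponent vectors of monomials that divide some $g_{lj}$. If all $\Delta_j\ne0$, then all $R_n\ne0$. For a current with exponent vector $p$ and conductance $\mu$,
$$R_p=\frac{\mu}{c_l}\prod_j\Delta_j^{p_j},\qquad \frac{R_{p-e_j}}{R_p}=\frac{p_jw_j^\infty(V)}{\Delta_j}\quad\text{if }p_j\geq1,\ p\ne e_j,\tag{12}$$
where $e_j$ is the $j$th unit vector. The private poles show that the rates of the gates in $F_l$ are linearly independent functions of $V$. So the exponents in (11) are distinct for generic $V$.

#### 3) Proof of Theorem 1

Suppose that the trajectory is not exciting. Then there are unit vectors $\tilde\vartheta_n$ and times $t_n$ with
$$\int_{t_n}^{t_n+2n}\|\Psi_v^\circ\tilde\vartheta_n\|^2\,ds\le1/n.$$
The state $(v,w,\xi,\Psi^\circ)$ is bounded and solves an autonomous system. Take a limit of its shifts by $t_n+n$, and pass to a minimal set. We obtain a trajectory as in Lemma 1, and a unit vector $\tilde\vartheta$, with $\Psi_v^\circ\tilde\vartheta\equiv0$.

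Let a tilde denote the derivative with respect to the parameters in the direction $\tilde\vartheta$. The bounded signal $\varsigma=\Psi_w^\circ\tilde\vartheta/\gamma$ satisfies, for every neuron $l$,
$$\dot\varsigma_j=-r_j\varsigma_j+\tilde G_j,\qquad \sum_j(\partial_{w_j}F_l)\,\varsigma_j+\tilde F_l=0.\tag{13}$$
We show that $\tilde\vartheta=0$.

*Time constants.* Let $L$ be the field generated by the voltages, their exponentials and the network variables, and now write $D=d/dt$. Fix an intrinsic gate $i$ of neuron $l$. By (13), there is an identity $\sum_jk_j\varsigma_j=g$, with coefficients in $L$ and $k_i=1$, involving only gates of $F_l$. Choose one with minimal support, and apply $D+r_i$. The coefficient of $\varsigma_i$ in the result is zero, so by minimality all its coefficients vanish:
$$(D+r_i)k_j=r_jk_j,\qquad (D+r_i)g=\sum_jk_j\tilde G_j.\tag{14}$$

Let $v_0$ be a private zero of $\tau_i$, and let $\varrho$ be the residue of $r_i$ there. By Lemma 1(b), elements of $L$ have Laurent expansions in $v_l-v_0$. Their coefficients are rational in $Z=w_i-\sigma_i(v_0)$, over the field generated by the other independent variables.

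Suppose that $h\in L$ has a pole of order $s\ge1$, with leading coefficient $h_0$. The coefficient of $(v_l-v_0)^{-s-1}$ in $(D+r_i)h$ is
$$-sF^0h_0+\varrho\,(h_0-Z\partial_Zh_0),\qquad F^0=F_l|_{v_l=v_0}.\tag{15}$$
This does not lie in $\mathbb CZ$. Indeed, a nonzero pole of $h_0$ in $Z$ would give a pole of (15). Otherwise $h_0$ is a Laurent polynomial, with extreme degrees $j_0\le j_1$. Then (15) has a nonzero term of degree $j_1+p_i$. It also has a nonzero term of degree $j_0$, because $F^0|_{Z=0}$ depends on a second gate.

It follows from (14) that the $k_j$ are regular at $v_0$. The polar part of the second right side in (14) is then that of
$$\tilde G_i=\tilde r_i(\sigma_i-w_i)+r_i\tilde\sigma_i.$$
This has order at most two, and its coefficient of order two lies in $\mathbb CZ$. Hence $g$ is regular too, and $\tilde r_i$ has at most a simple pole.

The residue of $(D+r_i)g$ is $\varrho(g_0-Z\partial_Zg_0)$, where $g_0$ is the value of $g$ at $v_0$. Its Laurent series in $Z$ has no linear term. So $\tilde r_i$ is regular, and $\tilde\tau_i=-\tau_i^2\tilde r_i$ has at least a double zero at $v_0$. Now
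$$\tilde\tau_i=\tilde{\underline\tau}_i(1+e^{-q_i})-\underline\tau_i\tilde q_ie^{-q_i}.$$
Thus the polynomial $\tilde q_i$ vanishes at infinitely many points, so $\tilde q_i=0$. Since the zeros of $\tau_i$ are simple, also $\tilde{\underline\tau}_i=0$. All four constants of $\tau_i$ therefore have zero variation.

*The other kinetic constants.* The $\varsigma_j$ are now passive variables. By Proposition 1, the coefficient of $v_l$ in the second equation of (13) is a relation:
$$\tilde\Sigma_l+\partial_w\Sigma_l\,\varsigma=0.$$
By Lemma 1(c), the variation of the step response (11) vanishes. The terms $te^{-r_jt}$ give $\tilde r_j=0$, and then every $\tilde R_n=0$. For a synaptic gate, $\tilde r_j=0$ forces zero variation of $a_j,b_j,\rho_j,\kappa_j$.

For an intrinsic current, (12) shows that $\sum_jp_j\tilde\Delta_j/\Delta_j$ is independent of $V^0$. Fix a generic real $V$. As a function of $V_l^0$, this sum has a pole at each private pole of $\sigma_j$ where $\tilde f_j\ne0$. Hence $\tilde f_j=0$, and altogether $\tilde\eta=0$.

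*Output parameters.* Now $\dot\varsigma_j=-r_j\varsigma_j$, so boundedness on $\mathbb R$ gives $\varsigma=0$. Thus $\tilde F_l=0$. By Lemma 1(b), the coefficients of $v_l$, $g_{lj}$ and $v_lg_{lj}$ in $\tilde F_l$ vanish. What remains is
$$\widetilde{(1/c_l)}\,u_l+\widetilde{(\mu_{l0}\nu_{l0}/c_l)}=0.$$
For each of the three lists, Assumption 3 gives $\tilde\theta=0$. This contradicts $\|\tilde\vartheta\|=1$. ∎

#### 4) Proofs of Proposition 2 and Corollary 1

Fix $\lambda<\lambda_1<\min\{\alpha,2\gamma,\lambda_w\}$. Work on an interval starting at $t_0$ on which $\|e\|\le\epsilon_1$. Below, $o(1)$ refers to $\epsilon_1\to0$, uniformly in $t_0$.

For small $\epsilon_1$, the transition matrix of $A_\Psi$ is bounded by $Ce^{-\lambda_1(t-s)/2}$. Hence
$$\|\Psi-\Psi^\circ\|\le Ce^{-\lambda_1(t-t_0)/2}+o(1).$$
So $\Psi$ is bounded, and $\Psi_v$ satisfies the inequality of Definition 1 on this interval, with new constants $T,\delta_0$.

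The matrix $Q=P^{-1}$ solves $\dot Q=-\alpha Q-\beta Q^2+\Psi_v^{\mathsf T}\Psi_v$, so it is bounded above. For a lower bound, solve $\dot y=\beta Qy$ on $[t-T,t]$ with $\|y(t)\|=1$, and put
$$J=\int_{t-T}^t\big(\beta\|Qy\|^2+\|\Psi_vy\|^2\big)\,ds.$$
Differentiating $y^{\mathsf T}Qy$ gives $y(t)^{\mathsf T}Q(t)y(t)\ge e^{-\alpha T}J$. Also $\|y(s)-y(t)\|^2\le\beta TJ$, so excitation gives $\delta_0\le CJ$. On the first $T$ time units, use $\dot P\preceq\alpha P+\beta I$. Thus $P$ is uniformly bounded above and below.

Put $e_\vartheta=\vartheta-\hat\vartheta$ and $\varepsilon=\mathrm{col}(v-\hat v,w-\hat w)-\Psi e_\vartheta/\gamma$. Let $\varepsilon_v$ be the first block of $\varepsilon$. Substitution in (2) gives
$$\dot\varepsilon=A_\Psi\varepsilon+o(1)\|e\|,\qquad \frac d{dt}\big(e_\vartheta^{\mathsf T}Qe_\vartheta\big)\le-\alpha\,e_\vartheta^{\mathsf T}Qe_\vartheta+\gamma^2\|\varepsilon_v\|^2.\tag{16}$$
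Let $N$ be the supremum of $e^{\lambda(t-t_0)/2}\|e(t)\|$ over a finite initial part of the interval. Integrating (16) yields
$$N\le C\|e(t_0)\|+o(1)N.$$
For small $\epsilon_1$, this gives $N\le2C\|e(t_0)\|$. If $\epsilon_0$ is small enough, the error never reaches $\epsilon_1$, and (6) follows.

For Corollary 1, we have $\Psi_w=0$ and $w-\hat w=O(e^{-\lambda_wt/2})$ from every initial estimate. Hence $\Psi-\Psi^\circ\to0$, and Theorem 1 gives the same bounds on $P$. Moreover,
$$\dot\varepsilon_v=-\gamma\varepsilon_v+F(v,w,u,\theta)-F(v,\hat w,u,\theta).$$
The second inequality in (16) completes the proof. ∎

#### 5) Proof of Proposition 3

Mark the quantities of the alternative model with a check. Its gates are passive variables, and $F_l-\check F_l$ is a relation. By Proposition 1, so is $\Sigma_l-\check\Sigma_l$. By Lemma 1(c), the two step responses (11) agree for all $V^0,V$.

Each true rate occurs as an exponent in (11). By analyticity in $V$, the rate vectors satisfy $r=H\check r$ for a square matrix $H$ with nonnegative integer entries. The true rates are linearly independent, so the alternative rates are independent too. Exchanging the two models gives $\check r=H'r$, with $H'$ of the same kind. Since $HH'=I$, the matrix $H$ is a permutation.

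After relabelling, $\check r=r$ and $\check R_n=R_n$. The maximal indices $n$ identify the currents and their exponents. The rate of a gate determines its driving voltage and whether it is synaptic. It also determines all the kinetics of a synaptic gate, and the time constant of an intrinsic gate.

For an intrinsic current of degree at least two, (12) shows that $\check\sigma_j/\sigma_j$ is constant. For one of degree one, it shows that $\check\sigma_j$ is an increasing affine function of $\sigma_j$. Both sigmoids have range $(0,1)$, so in either case $\check\sigma_j=\sigma_j$.

The kinetics thus agree, and boundedness on $\mathbb R$ gives $\check w=w$. Finally, Lemma 1(b) and Assumption 3, applied to $F_l-\check F_l$ as at the end of Appendix B.3, identify the output parameters. ∎

## References

[1] T. B. Burghi and R. Sepulchre, Adaptive observers for biophysical neuronal circuits, arXiv:2111.02176.

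[2] T. B. Burghi, T. O'Leary and R. Sepulchre, Distributed online estimation of biophysical neural networks, arXiv:2204.01472.

[3] I. Y. Tyukin, E. Steur, H. Nijmeijer and C. van Leeuwen, Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters, *Automatica* 49 (2013), 2409–2423.

[4] M. S. Chong, D. Nešić, R. Postoyan and L. Kuhlmann, Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework, arXiv:1403.4647.

[5] L. Brivadis, A. Chaillet and J. Auriol, Adaptive observer and control of spatiotemporal delayed neural fields, arXiv:2305.17061.

[6] A. A. Nechaeva and S. A. Plotnikov, FitzHugh–Nagumo model identification using the output measurement, arXiv:2612.20591.

[7] T. B. Burghi, M. Schoukens and R. Sepulchre, Feedback identification of conductance-based models, *Automatica* 123 (2021), 109297.

[8] O. J. Walch and M. C. Eisenberg, Parameter identifiability and identifiable combinations in generalized Hodgkin–Huxley models, arXiv:1511.05227.

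[9] J. Ax, On Schanuel's conjectures, *Annals of Mathematics* 93 (1971), 252–268.

[10] E. R. Kolchin, Algebraic groups and algebraic dependence, *American Journal of Mathematics* 90 (1968), 1151–1164.

[11] Q. Zhang, Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems, *IEEE Transactions on Automatic Control* 47 (2002), 525–529.

[12] B. Mårtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, *Systems & Control Letters* 6 (1985), 87–91.
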